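# High-dimensional Penalized Linear IV with Two Moments: BRIDGE and Adaptive LASSO at the Sharp Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies BRIDGE and adaptive LASSO in a linear IV model with $p$ endogenous covariates and $q$ instruments, both of which may far exceed the sample size $n$. Only $k$ covariates matter, and each covariate depends on at most $r$ instruments. When $p>n$, existing oracle results for these two-stage methods need sub-Gaussian errors and a sample size at least quadratic in $k$. I truncate the 1st stage moments and correct the 2nd stage outcome. I then prove that both methods are sign consistent, and oracle efficient after a refit, when the errors have only bounded variances and $kr\log(npq)=o(n)$. The errors may be arbitrarily dependent across equations, and the 1st stage need not select the correct instruments. The rate condition is sharp: if $o(n)$ is replaced by $O(n)$, no estimator is $\sqrt n$-consistent over the model class, even with normal errors and known relevant covariates.

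## 1 Introduction

Applications of instrumental variables increasingly involve long lists of both regressors and instruments. Examples are gene expressions instrumented by genetic variants, and prices instrumented by cost shifters. Such variables often have heavy tails and share common shocks. The researcher would like to find the few regressors that matter, and to estimate their effects as precisely as if these regressors and their optimal instruments had been known.

I consider the model
$$Y=X\beta_0+u,\qquad X=Z\alpha+V,$$
with $p$ covariates and $q$ instruments, where $u$ may be correlated with $V$. The vector $\beta_0$ has $k$ non-zero entries and each column of $\alpha$ has at most $r$. A two-stage penalized method estimates $Z\alpha$ and then runs a penalized regression on the fitted values. I study the BRIDGE penalty $\sum_j|b_j|^\gamma$, $0<\gamma<1$, and the weighted $\ell_1$ penalty of adaptive LASSO.

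**Related literature:** For exogenous covariates, the theory of these penalties is due to Knight and Fu (2000), Zou (2006), Huang, Horowitz and Ma (2008), and Huang, Ma and Zhang (2008). For a fixed number of endogenous covariates, Belloni, Chernozhukov and Hansen (2011) and Belloni et al. (2012) show that split-sample IV is efficient when $r\log q=o(n)$.

When both stages are high-dimensional, Lin, Feng and Li (2015) study estimation and selection under normal errors. Their estimation bound needs $k^2r^2\log(pq)\lesssim n$. Zhu (2018) and Gold, Lederer and Tao (2020) work with sub-Gaussian errors, and Fan and Liao (2014) give an oracle result for focused GMM. Gautier and Rose (2021) and Belloni, Hansen and Newey (2022) allow heavier tails through self-normalization. Inference in the latter paper permits heteroskedasticity and arbitrarily small coefficients, but needs more than four moments and at least $k^2\log^2(npq)=o(n)$. Dikkala et al. (2020) obtain a prediction rate of order $\sqrt{kr\log(npq)/n}$ over bounded sparse classes, without selection or a limit distribution.

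The closest paper is Kelekidou (2025), which states selection consistency and asymptotic normality for two-stage BRIDGE and adaptive LASSO. For $p>n$ it assumes sub-Gaussian errors, $k^2r=o(n)$, and a 1st stage that itself has the oracle property. It also needs partial orthogonality for BRIDGE and a given initial estimator for adaptive LASSO. Errors with only two moments are covered when $p^2r=o(n)$.

**Contribution:** I improve on these results in four ways.

1. Bounded variances suffice in both stages, even when $p$ and $q$ grow nearly exponentially.
2. The required sample size is linear in $k$: $kr\log(npq)=o(n)$.
3. I need no selection consistency or minimum signal in the 1st stage, no upper bound on $\beta_0$, and no partial orthogonality or irrepresentable condition. The initial estimator for adaptive LASSO is constructed.
4. The rate condition cannot be weakened for any estimator.

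I am not aware of an earlier oracle result for this model with property 1 or 2. The limiting variance below involves $\mathrm{Var}(u_i)$, whereas Kelekidou (2025) states it with $\mathrm{Var}(u_i+v_i'\beta_0)$. The latter cannot hold in general: with $p=q=1$, an OLS 1st stage and a negligible penalty, the two-stage estimator is ordinary IV. My proofs use no result of that paper.

The gains require changes to the estimator, namely truncation, sample splitting, an outcome correction and a refit. To reach the whole range of $k$, the penalty exponent must also vary with $n$. The proofs rest on two lemmas. Lemma 2 makes an *inconsistent* pilot estimator good enough for the correction. Lemma 4 gives a central limit theorem for IV with $o(n)$ endogenous covariates and two moments. It adapts the orthogonal expansion of a determinant that Bordenave, Chafaï and García-Zelada (2022) use for the spectral radius of a random matrix.

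**Structure:** Section 2 sets up both stages. Sections 3 and 4 treat BRIDGE and adaptive LASSO, Section 5 gives the lower bound, and Section 6 covers standard errors and computation. All proofs are in the appendices.

## 2 Notation & Setup

The $n\times q$ matrix $Z$ is fixed, and $D=Z\alpha$ is the matrix of conditional means. I write $z_i,x_i,d_i,v_i$ for rows and $X_j,D_j,\alpha_j$ for columns. Let $S$ be the support of $\beta_0$, and set
$$k=|S|\ge1,\qquad \beta_{\min}=\min_{j\in S}|\beta_{0j}|,\qquad L=\log(npq),\qquad \Sigma=n^{-1}D_S'D_S .$$
The dimensions and parameters may depend on $n$. For simplicity $n=2m$, and the sample is split into halves $I_1,I_2$. A superscript $(f)$ restricts a matrix to the rows in $I_f$.

For $a,b\in\mathbb R^n$, let $\langle a,b\rangle_n=a'b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. The norm $\|\cdot\|$ is Euclidean or spectral. The functions
$$\psi_M(x)=\max\{-M,\min(x,M)\},\qquad \varphi_M(x)=x-\psi_M(x)$$
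act entrywise. Positive constants $c,C$ do not depend on $n$ and may change between lines. I write $a_n\ll b_n$ for $a_n/b_n\to0$, and "w.p.a.1" for "with probability approaching one".

### 1st Stage

Let $\Sigma_z^{(f)}=m^{-1}Z^{(f)\prime}Z^{(f)}$ and $T_0=\sqrt{n/L}$. I apply the Dantzig selector (Candès and Tao, 2007) to truncated moments, in the spirit of Fan, Wang and Zhu (2021):
$$\hat\alpha_j^{f}\in\arg\min\Big\{\|a\|_1:\ \Big\|\Sigma_z^{(f)}a-\frac1m\sum_{i\in I_f}\psi_{T_0}(z_ix_{ij})\Big\|_\infty\le K\sqrt{L/n}\Big\}.$$
Here $K$ is a sufficiently large constant, depending only on the constants in (A.1–A.3). An infeasible program returns zero. The fitted values in each half use the other half: $\hat D^{(f)}=Z^{(f)}\hat\alpha^{3-f}$.

#### Assumptions

**A.1** The vectors $(u_i,v_i)$ are i.i.d. with mean zero, and $\max_jEv_{ij}^2\le C$. The law of $u_i$ does not depend on $n$ and has variance $\sigma_u^2\in(0,\infty)$.

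**A.2** For $f=1,2$, $c\|a\|^2\le a'\Sigma_z^{(f)}a\le C\|a\|^2$ whenever $\|a\|_1\le2\sqrt r\|a\|$.

**A.3** Each $\alpha_j$ has at most $r\ge1$ non-zero entries. Also, $\max_j\|D_j\|_n\le C$ and $\max_{h,j}n^{-1}\sum_iz_{ih}^2d_{ij}^2\le C$.

(A.1) is the only assumption on the errors. It leaves the dependence among $u_i,v_{i1},\dots,v_{ip}$ unrestricted. (A.2) is a restricted eigenvalue condition and allows $q>n$. (A.3) allows arbitrarily small 1st stage coefficients, and its last part is automatic for bounded instruments.

### 2nd Stage

A regression of $Y$ on $D$ has error $u+V\beta_0$, whose standard deviation can be of order $k$. I remove most of this error with a pilot estimator that ignores endogeneity. Fix a constant $\bar\sigma>\sigma_u$, let $\omega_j=1+\|X_j\|_n$, and define
$$\tilde\beta\in\arg\min\Big\{\sum_j\omega_j|b_j|:\ \|Y-Xb\|_n\le\bar\sigma\Big\},\qquad \tilde Y=Y-(X-\hat D)\tilde\beta .$$
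The penalized regressions below use $\tilde Y$ as the outcome. Given a selected set $\hat S$, the refit is
$$\check\beta^{f}_{\hat S}=\big(\hat D_{\hat S}^{(f)\prime}X_{\hat S}^{(f)}\big)^{-1}\hat D_{\hat S}^{(f)\prime}Y^{(f)},\qquad \check\beta=\tfrac12(\check\beta^1+\check\beta^2),\tag{1}$$
with zeros outside $\hat S$. If the matrix is singular, set $\check\beta^f=0$.

#### Assumptions

**B.1** $krL/n\to0$.

**B.2** There are a constant $\kappa>0$ and a sequence $0\le\eta_n\to0$ such that $\|D\theta\|_n\ge\kappa\|\theta\|-\eta_n\|\theta\|_1/\sqrt k$ for all $\theta$.

**B.3** $\chi_n\to0$, where
$$\chi_n=\inf_{M\ge1}\Big\{M\sqrt{kL/n}+\sup_{\|\theta\|_0\le k,\ \|D\theta\|_n\le1}\|\varphi_M(D\theta)\|_n\Big\}.$$

**B.4** (a) $\max_id_{iS}'\Sigma^{-1}d_{iS}/n\to0$. (b) $\|m^{-1}\Sigma^{-1/2}D_S^{(f)\prime}D_S^{(f)}\Sigma^{-1/2}-I\|\to0$ for $f=1,2$.

(B.2) is a restricted eigenvalue condition for identification. It is not nested with partial orthogonality, but it allows correlations of constant size between relevant and irrelevant covariates.

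(B.3) says that no sparse combination of the conditional means is concentrated on a few observations. For bounded instruments, (A.2), (A.3) and (B.2) give $|d_i'\theta|\le C\sqrt{kr}$ inside the supremum. In that case (B.3) is automatic when $k^2rL=o(n)$, so it restricts only the new range of large $k$.

(B.4) is used only for inference. It asks for small leverage and for two similar halves.

The noise level of the 2nd stage is
$$\zeta_n=\sqrt{krL/n}+\eta_n+\chi_n,$$
which tends to zero under (B.1–B.3). The next result shows that the design conditions hide no quadratic requirement on $k$.

**Proposition 2.1.** *Let the $z_i$ be drawn i.i.d. from $N(0,\Sigma_z)$, and let each $\alpha_j$ be $r$-sparse. Suppose the eigenvalues of $\Sigma_z$ and $\alpha'\Sigma_z\alpha$ lie in $[c,C]$, $(k+r)L=o(n)$ and $L^2=O(n)$. Then, w.p.a.1, (A.2), (A.3) and (B.2–B.4) hold, with*
$$\eta_n=C\sqrt{kL/n},\qquad \chi_n\le C\sqrt{(kL/n)\log(n/(kL))},$$
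*and with both quantities in (B.4) at most $C\sqrt{(k+L)/n}$.*

## 3 BRIDGE for $p>n$

Let $\hat\beta$ be any global minimizer of
$$\tfrac12\|\tilde Y-\hat Db\|_n^2+\lambda\sum_{j=1}^p|b_j|^\gamma,\qquad\lambda=t^{2-\gamma}.$$
Both $t$ and $\gamma$ may depend on $n$. The results also cover $p\le n$.

#### Assumptions

**C.1** $0<\gamma\le\bar\gamma$ for a constant $\bar\gamma<1$, and $\zeta_n\ll t\ll\beta_{\min}$.

**C.2** $\pi_n:=\gamma\sqrt k\,(t/\beta_{\min})^{1-\gamma}\to0$.

(C.1) places the threshold $t$ between the noise and the signal. It can be met whenever $\beta_{\min}\gg\zeta_n$, in particular when $\beta_{\min}$ is bounded away from zero. (C.2) controls the shrinkage bias. It limits $k$ if $\gamma$ is fixed, and it follows from (C.1) if $\gamma\le k^{-1/2}$.

**Theorem 3.1.** *Under (A.1–A.3), (B.1–B.3) and (C.1–C.2), $P(\mathrm{sgn}\,\hat\beta=\mathrm{sgn}\,\beta_0)\to1$.*

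**Theorem 3.2.** *Assume also (B.4), and let $\check\beta$ be the refit (1) on the support of $\hat\beta$. For any sequence of non-zero $\delta_n\in\mathbb R^k$, let $s_n^2=\sigma_u^2\delta_n'\Sigma^{-1}\delta_n$.*

*(i) The refit satisfies*
$$n^{1/2}s_n^{-1}\delta_n'(\check\beta_S-\beta_{0S})=n^{-1/2}s_n^{-1}\sum_{i=1}^nu_i\,\delta_n'\Sigma^{-1}d_{iS}+o_p(1)\xrightarrow{d}N(0,1).$$

*(ii) If $\sqrt n\,t\,\pi_n\to0$, the penalized estimator recomputed with $\hat D\check\beta$ in place of $\tilde Y$ is sign consistent and has the same expansion.*

The variance $s_n^2$ is the efficiency bound under homoskedasticity for a researcher who knows both $S$ and $D$ (Chamberlain, 1987). With $\gamma=1/n$ and $t\le1$, both (C.2) and the condition in (ii) are automatic.

## 4 Adaptive LASSO for $p>n$

The initial estimator $\bar\beta$ is a LASSO on the corrected outcome. Define
$$\bar\beta\in\arg\min_b\ \tfrac12\|\tilde Y-\hat Db\|_n^2+\frac{t_0}{\sqrt k}\|b\|_1,$$
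$$\hat\beta\in\arg\min_b\ \tfrac12\|\tilde Y-\hat Db\|_n^2+t^{1+\nu}\sum_{j=1}^p|\bar\beta_j|^{-\nu}|b_j|,$$
where $\bar\beta_j=0$ forces $b_j=0$.

#### Assumptions

**D.1** $\nu\ge1$ and $\zeta_n\ll t_0\ll t\ll\beta_{\min}$.

**D.2** $\pi_n:=\sqrt k\,(2t/\beta_{\min})^\nu\to0$.

For the usual weights, $\nu=1$, these conditions can be met when $\beta_{\min}\gg\sqrt k\,\zeta_n$. For $\nu=\log n$, (D.2) follows from (D.1), and $\sqrt n\,t\,\pi_n\to0$ if $t\le1$.

**Theorem 4.1.** *Under (A.1–A.3), (B.1–B.3) and (D.1–D.2), $P(\mathrm{sgn}\,\hat\beta=\mathrm{sgn}\,\beta_0)\to1$.*

**Theorem 4.2.** *If (B.4) also holds, both conclusions of Theorem 3.2 hold for adaptive LASSO, with the weights unchanged in (ii).*

## 5 Necessity of the Rate Condition

One might hope that separate conditions on the two stages, $kL=o(n)$ and $rL=o(n)$, would be enough. They are not.

**Theorem 5.1.** *Let $k\le p$, $q\ge\max\{n,4p,r^3\}$, $(k+r)L=o(n)$ and $L^2=O(n)$. Suppose that $n\le A\,krL$ for some constant $A\ge1$, however large. Let $S=\{1,\dots,k\}$ and $\delta_n=k^{-1/2}(1,\dots,1)'$.*

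*For every sequence of estimators $\hat\theta_n(Y,X,Z)$ there is a sequence of models along which*
$$\liminf_nP\big(|\hat\theta_n-\delta_n'\beta_{0S}|\ge k^{-1/2}\big)\ge\tfrac12 .$$
*These models have support $S$, non-zero coefficients in $[1/2,3/2]$ and jointly normal errors. They satisfy (A.1–A.3) and (B.2–B.4), with constants that may depend on $A$.*

In these models $s_n$ is bounded and $k^{-1/2}\gg n^{-1/2}$, so no estimator has the oracle property. An example is $k=r=\lceil\sqrt{n/\log n}\rceil$, $p=n^2$, $q=4n^2$. The construction uses a shock common to the 1st stage equations, which (A.1) allows. I make no claim of necessity when those errors are restricted to be weakly correlated.

## 6 Computation

#### Construction of Standard Errors

I evaluate the estimate from each half on the other half:
$$\hat\sigma_u^2=\frac1n\sum_{f=1}^2\|Y^{(3-f)}-X^{(3-f)}\check\beta^{f}\|^2,\qquad\hat\Sigma=\frac1n\hat D_{\hat S}'\hat D_{\hat S},\qquad\hat s_n^2=\hat\sigma_u^2\,\delta_n'\hat\Sigma^{-1}\delta_n .$$

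**Proposition 6.1.** *Under the conditions of Theorem 3.2 or 4.2, $\hat s_n/s_n\xrightarrow{p}1$.*

#### Algorithm

The 1st stage consists of $2p$ linear programs. The pilot is a second-order cone program, and the refit solves two linear systems. Both programs in Section 4 are convex, so the adaptive LASSO procedure needs only convex optimization. The BRIDGE results concern the global minimizer of a non-convex problem, which iterative algorithms need not find.

## 7 Conclusion

With truncated 1st stage moments, a corrected outcome and a split-sample refit, BRIDGE and adaptive LASSO have the oracle property under two moments when $kr\log(npq)=o(n)$. No method can relax this condition over the class of models considered. I have kept the errors i.i.d. across observations and specified the tuning parameters by their orders of magnitude. I do not claim that the condition $\beta_{\min}\gg\zeta_n$ is optimal for shrinking coefficients.

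## References

Alon, N. (2021). Explicit expanders of every degree and size. *Combinatorica* 41.

Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80.

Belloni, A., Chernozhukov, V. and Hansen, C. (2011). LASSO methods for Gaussian instrumental variables models. arXiv:1012.1297.

Belloni, A., Hansen, C. and Newey, W. (2022). High-dimensional linear models with many endogenous variables. *J. Econometrics* 228.

Bordenave, C., Chafaï, D. and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182.

Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34.

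Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. arXiv:2006.07201.

Fan, J. and Liao, Y. (2014). Endogeneity in high dimensions. *Ann. Statist.* 42.

Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data. *Ann. Statist.* 49.

Gautier, E. and Rose, C. (2021). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *J. Econometrics* 217.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Huang, J., Horowitz, J. and Ma, S. (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *Ann. Statist.* 36.

Huang, J., Ma, S. and Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. *Statist. Sinica* 18.

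Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Kelekidou, E. (2025). High-dimensional penalized linear IV estimation & inference using BRIDGE and adaptive LASSO. arXiv:2512.00265.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* 28.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.

Lin, W., Feng, R. and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *JASA* 110.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Zhu, Y. (2018). Sparse linear models and $\ell_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. *J. Econometrics* 202.

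Zou, H. (2006). The adaptive lasso and its oracle properties. *JASA* 101.

## Appendices

I use Bernstein's inequality in the following form. If $\xi_1,\dots,\xi_n$ are independent, $|\xi_i|\le B$ and $n^{-1}\sum_iE\xi_i^2\le s^2$, then with probability at least $1-2e^{-x}$,
$$\Big|n^{-1}\sum_i(\xi_i-E\xi_i)\Big|\le C\big(s\sqrt{x/n}+Bx/n\big).\tag{2}$$

**Lemma 1.** *Under (A.1–A.3), w.p.a.1, $\max_j\|\hat D_j-D_j\|_n\le C\sqrt{rL/n}$.*

**Proof:** The average of $E(z_{ih}x_{ij})^2$ over $I_f$ is at most $C$. Since $|\varphi_{T_0}(x)|\le x^2/T_0$, truncation changes the mean of each sample moment by at most $C\sqrt{L/n}$. Apply (2) with $x=2L$ and take a union bound over $h,j,f$. This shows that, w.p.a.1, every $\alpha_j$ is feasible in both halves.

On this event $a=\hat\alpha_j^f-\alpha_j$ satisfies $\|a\|_1\le2\sqrt r\|a\|$, because $\|\hat\alpha_j^f\|_1\le\|\alpha_j\|_1$. By (A.2),
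$$c\|a\|^2\le a'\Sigma_z^{(f)}a\le2K\sqrt{L/n}\,\|a\|_1\le4K\sqrt{rL/n}\,\|a\|.$$
The upper bound in (A.2), applied to the other half, finishes the proof. ∎

For the next lemma, let $V^+=(u,V)$, with $v_{i0}=u_i$ and $\omega_0=1+\|u\|_n$. Write $\|e\|_\omega=\sum_j\omega_j|e_j|$.

**Lemma 2.** *Under (A.1), (A.3) and (B.3), there is $\Xi=O_p(\chi_n)$ such that, for all $\theta\in\mathbb R^p$ and $e\in\mathbb R^{p+1}$,*
$$|\langle D\theta,V^+e\rangle_n|\le\Xi\Big(\|D\theta\|_n+\frac{\|\theta\|_1}{\sqrt k}\Big)\Big(\|V^+e\|_n+\frac{\|e\|_\omega}{\sqrt k}\Big).$$

**Proof:** By homogeneity it is enough to treat $\theta$ and $e$ for which the two brackets are at most 1. Call these admissible. Let $T=\sqrt{n/(kL)}$, let $\mathcal B$ be the $\ell_1$ ball of radius $\sqrt k$, and put
$$H(x)=\psi_T(x)^2+2T|\varphi_T(x)|.$$
Then $H(x)\le x^2$, $H$ is $2T$-Lipschitz, and $H'=2\psi_T$ is 2-Lipschitz.

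*Step 1: truncation.* Let $\bar v_{ij}=\psi_{T_0}(v_{ij})-E\psi_{T_0}(v_{ij})$. These variables have mean zero and variance at most $C$, and they are bounded by $2T_0$. Moreover, $v_{ij}-\bar v_{ij}=\varphi_{T_0}(v_{ij})-E\varphi_{T_0}(v_{ij})$.

The number of $i$ with $|v_{ij}|>T_0$ is binomial with mean at most $CL$. By Chernoff's bound, w.p.a.1 it is at most $CL$ for all $j$, after enlarging $C$. Cauchy–Schwarz and $\|D_j\|_n\le C$ then give
$$n^{-1}\sum_i|v_{ij}-\bar v_{ij}|\le\|V_j^+\|_n\sqrt{CL/n}+C/T_0\le C\omega_j\sqrt{L/n}.$$
Hence, w.p.a.1, every admissible $e$ satisfies
$$n^{-1}\|V^+e-\bar Ve\|_1\le C/T.\tag{3}$$

*Step 2: a uniform bound for $H$.* Let $\bar H(e)=EH(\bar v_1'e)$ and
$$\Lambda=\sup_{e\in\mathcal B}\Big|n^{-1}\sum_iH(\bar v_i'e)-\bar H(e)\Big|.$$
Symmetrization costs a factor 2. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) removes $H$ at the cost of twice its Lipschitz constant. With independent random signs $\epsilon_i$,
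$$E\Lambda\le8T\sqrt k\,E\max_j\Big|n^{-1}\sum_i\epsilon_i\bar v_{ij}\Big|\le CT\sqrt{kL/n}=C,$$
where the second inequality integrates (2). By (3), every admissible $e$ therefore has
$$\bar H(e)\le\Lambda+\|V^+e\|_n^2+2T\cdot C/T\le\Lambda+C.\tag{4}$$

*Step 3: Maurey's sampling argument (Pisier, 1981).* Let $\mathcal E$ be the set of averages of $k$ vectors, each equal to zero or to $\pm\sqrt k$ times a coordinate vector. Then $\mathcal E\subset\mathcal B$ and $\log|\mathcal E|\le CkL$.

Given $e\in\mathcal B$, draw $k$ such vectors independently. Each uses coordinate $j$, with the sign of $e_j$, with probability $|e_j|/\sqrt k$, and is zero with the remaining probability. Their average $e^*\in\mathcal E$ satisfies
$$E^*e^*=e,\qquad \mathrm{Var}^*(x'e^*)\le\sum_j|e_j|x_j^2/\sqrt k\quad\text{for every }x.$$
Since $H'$ is 2-Lipschitz, $E^*\bar H(e^*)\le\bar H(e)+C$. The same construction in $\mathbb R^p$ gives, for admissible $\theta$, a $k$-sparse $\theta^*$ with $E^*\theta^*=\theta$ and $E^*\|D\theta^*\|_n^2\le C$.

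*Step 4: bounded vectors.* Let $\mathcal A\subset[-1,1]^n$ be a fixed set with $\log|\mathcal A|\le CkL$. Apply (2) to $a_i\psi_T(\bar v_i'e)$, with $x$ a large multiple of $kL$. W.p.a.1, for all $(a,e)\in\mathcal A\times\mathcal E$, the centered average is at most $C(\bar H(e)^{1/2}+1)/T$ in absolute value. Since $|\varphi_T|\le H/(2T)$, the centered average of $a_i\varphi_T(\bar v_i'e)$ is at most $(2\bar H(e)+\Lambda)/(2T)$ in absolute value. As $E\bar v_i=0$, adding the two gives
$$|\langle a,\bar Ve\rangle_n|\le C(1+\Lambda+\bar H(e))/T.$$
Averaging over $e^*$ extends this bound to all $e\in\mathcal B$. By (3) and (4),
$$|\langle a,V^+e\rangle_n|\le C(1+\Lambda)/T\quad\text{for all }a\in\mathcal A\text{ and admissible }e.\tag{5}$$

*Step 5: conclusion.* Choose $M$ for which the expression defining $\chi_n$ is at most $2\chi_n$. For each possible value of $\theta^*$, let $g=D\theta^*/\max(1,\|D\theta^*\|_n)$. Take $\mathcal A$ to be the set of the vectors $\psi_M(g)/M$. By (5) and Cauchy–Schwarz,
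$$|\langle g,V^+e\rangle_n|\le C(1+\Lambda)M/T+\|\varphi_M(g)\|_n\le C(1+\Lambda)\chi_n .$$
Multiply by $\max(1,\|D\theta^*\|_n)$ and average over $\theta^*$. ∎

**Lemma 3.** *Assume (A.1–A.3) and (B.1–B.3), and let $w=\tilde Y-\hat D\beta_0$. Then $\|w\|_n=O_p(1)$. There is $\hat\zeta=O_p(\zeta_n)$ such that, w.p.a.1, $\max_j\|\hat D_j\|_n\le C$ and, for all $\theta$,*
$$\kappa\|\theta\|\le\|\hat D\theta\|_n+\hat\zeta\|\theta\|_1/\sqrt k,\tag{6}$$
$$|\langle\hat D\theta,w\rangle_n|\le\hat\zeta\big(\|\hat D\theta\|_n+\|\theta\|_1/\sqrt k\big).\tag{7}$$

**Proof:** Lemma 1 bounds the column norms and gives
$$\|(\hat D-D)\theta\|_n\le C\sqrt{krL/n}\;\|\theta\|_1/\sqrt k.\tag{8}$$
Together with (B.2), this proves (6).

Let $e=\beta_0-\tilde\beta$, $x=\|De\|_n$ and $W^2=k^{-1}\sum_{j\in S}\omega_j^2$. Since $EW^2\le C$, we have $W=O_p(1)$. By the law of large numbers, $\beta_0$ is feasible for the pilot w.p.a.1. Then $\|Xe\|_n\le2\bar\sigma$ and
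$$\|e\|_1\le\|e\|_\omega\le2\sum_{j\in S}\omega_j|e_j|\le2W\sqrt k\|e\|.$$
By (B.2), $x\ge(\kappa-2W\eta_n)\|e\|$, so $\|e\|_\omega/\sqrt k\le O_p(1)\,x$. Also $\|Ve\|_n\le x+2\bar\sigma$. Lemma 2 now yields
$$x^2=\langle De,Xe\rangle_n-\langle De,Ve\rangle_n\le2\bar\sigma x+o_p(1)\,x(x+2\bar\sigma).$$
Thus $x$, $\|Ve\|_n$ and $\|e\|_\omega/\sqrt k$ are all $O_p(1)$.

We have $w=u+Ve+(D-\hat D)e$, so $\|w\|_n=O_p(1)$. Finally,
$$\langle\hat D\theta,w\rangle_n=\langle D\theta,u+Ve\rangle_n+\langle D\theta,(D-\hat D)e\rangle_n+\langle(\hat D-D)\theta,w\rangle_n .$$
Bound the first term by Lemma 2, applied to the vector $(1,e)$. Bound the other two by Cauchy–Schwarz and (8). Using (8) again to replace $\|D\theta\|_n$ by $\|\hat D\theta\|_n$ gives (7). ∎

### Proof of Theorem 3.1

Work on the event of Lemma 3. Let $\Delta=\hat\beta-\beta_0$, $x=\|\hat D\Delta\|_n$ and $y=\|\Delta\|$. Let $N$ be the number of $j\notin S$ with $\hat\beta_j\ne0$, and set
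$$Q=\sum_{j\notin S}|\Delta_j|^\gamma,\qquad R=\sum_{j\in S}\big(|\beta_{0j}|^\gamma-|\hat\beta_j|^\gamma\big).$$
Comparing the objective at $\hat\beta$ and at $\beta_0$ gives
$$\tfrac12x^2+\lambda Q\le\langle\hat D\Delta,w\rangle_n+\lambda R.\tag{9}$$

*Step 1: non-zero coordinates are not small.* This is the thresholding property of Knight and Fu (2000). As a function of coordinate $j$, the objective is $\frac12\|\hat D_j\|_n^2b^2-c_jb+\lambda|b|^\gamma$ plus a constant. If $\hat\beta_j\ne0$, its derivative at $\hat\beta_j$ vanishes, and its value there is at most its value at zero. Eliminating $c_j$ gives
$$\|\hat D_j\|_n^2|\hat\beta_j|^{2-\gamma}\ge2\lambda(1-\gamma).$$
Hence $|\hat\beta_j|\ge c_0t$ for a constant $c_0\in(0,1]$, and $\lambda Q\ge c_0t^2N$.

*Step 2: $y\le2x/\kappa$ w.p.a.1.* By subadditivity and Hölder's inequality, $R\le Q_0:=k(y/\sqrt k)^\gamma$. So (9) implies $\lambda Q\le\frac12\|w\|_n^2+\lambda Q_0$. There are two cases.

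If $Q>2Q_0$, then $c_0t^2N\le\lambda Q\le\|w\|_n^2$. Therefore
$$\|\Delta\|_1/\sqrt k\le\sqrt{1+N}\,y\le(1+O_p(1/t))\,y.$$

If $Q\le2Q_0$, consider the coordinates that lie in $S$ or have $|\Delta_j|>y/\sqrt k$. There are at most $2k$ of them, so they contribute at most $\sqrt{2k}\,y$ to $\|\Delta\|_1$. The others contribute at most $(y/\sqrt k)^{1-\gamma}Q\le2\sqrt k\,y$. Thus $\|\Delta\|_1/\sqrt k\le4y$.

Since $\hat\zeta=o_p(1)$ and $\hat\zeta=o_p(t)$, in both cases $\hat\zeta\|\Delta\|_1/\sqrt k\le o_p(1)\,y$. The claim follows from (6).

*Step 3: conclusion.* Let $j\in S$. If $|\Delta_j|\le|\beta_{0j}|/2$, the mean value theorem bounds the $j$th term of $R$ by $2\gamma\beta_{\min}^{\gamma-1}|\Delta_j|$. Otherwise that term is at most $|\beta_{0j}|^\gamma\le4\beta_{\min}^{\gamma-2}\Delta_j^2$. Hence
$$\lambda R\le2\pi_nty+4(t/\beta_{\min})^{2-\gamma}y^2 .$$
Insert this and (7) in (9), and use Step 2 and $\|\Delta\|_1/\sqrt k\le\sqrt{1+N}\,y$:
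$$\tfrac12x^2+c_0t^2N\le o_p(1)\big(tx\sqrt{1+N}+x^2\big)\le o_p(1)\big(x^2+t^2+t^2N\big).$$
Thus $x^2+t^2N=o_p(t^2)$. Since $N$ is an integer, $N=0$ w.p.a.1. Also $y=o_p(t)=o_p(\beta_{\min})$, so the signs on $S$ are correct. ∎

The next lemma replaces the usual step of showing that the sample Jacobian converges in spectral norm. That convergence can fail when $k\gg\sqrt n$.

**Lemma 4.** *Let $(u_i,g_i)\in\mathbb R\times\mathbb R^k$, $i\le m$, be i.i.d. with mean zero, $Eu_i^2=\sigma_u^2>0$ and $E\|g_i\|^2\le\tau$, where $\tau>0$. Fix $a_1,\dots,a_m\in\mathbb R^k$ and define*
$$G=\sum_ia_ia_i',\qquad J=I+\sum_ia_ig_i',\qquad U=\sum_ia_iu_i,\qquad R=\mathrm{adj}(J)U-U .$$
*If $\rho:=\tau\|G\|\le1/8$, then for every unit vector $\delta$,*
$$E(\det J-1)^2\le2\rho,\qquad E(\delta'R)^2\le68\rho\,\sigma_u^2\|G\|.$$

**Proof:** Let $\xi_i\in\mathbb R^k$ be any i.i.d. mean-zero vectors with covariance $\Gamma$. Let $A$ have rows $a_i'$, and put $\varrho=\mathrm{tr}(A\Gamma A')\le\|G\|E\|\xi_1\|^2$. Sylvester's identity and the expansion in principal minors give
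$$\det\Big(I+\sum_ia_i\xi_i'\Big)=\sum_{T\subset\{1,\dots,m\}}\mu_T,\qquad\mu_T=\det(\xi_i'a_l)_{i,l\in T},\quad\mu_\emptyset=1.$$
Each $\mu_T$ is linear in every $\xi_i$ with $i\in T$ and does not involve the others. So the $\mu_T$ are orthogonal in $L^2$.

The rows of the matrix defining $\mu_T$ are i.i.d. with second moment matrix $(A\Gamma A')_{TT}$. Expanding $\mu_T^2$ over pairs of permutations gives $E\mu_T^2=|T|!\det(A\Gamma A')_{TT}$. The sum of the principal minors of order $\ell$ is the $\ell$th elementary symmetric function of the eigenvalues of $A\Gamma A'$. These are non-negative, so that sum is at most $\varrho^\ell/\ell!$. Hence
$$\sum_{|T|=\ell}E\mu_T^2\le\varrho^\ell .$$
Taking $\xi=g$ proves the first bound. Also, $F(\xi)=\sum_{|T|\ge2}\mu_T$ satisfies $EF(\xi)^2\le2\varrho^2$ whenever $\varrho\le1/2$.

Now take $\xi_i=g_i+su_i\delta$ with $s^2=\tau/\sigma_u^2$, so that $\varrho\le4\rho\le1/2$. The identity
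$$\det(J+sU\delta')=\det J+s\,\delta'\mathrm{adj}(J)U$$
gives $F(\xi)-F(g)=s\,\delta'R$. Therefore $s^2E(\delta'R)^2\le2(32\rho^2+2\rho^2)$, which is the second bound. ∎

### Proof of Theorem 3.2

(i) By Theorem 3.1, I may replace $\hat S$ by $S$ in (1). By (B.2), $\|\Sigma^{-1}\|\le C$ for large $n$. Fix $f$ and let
$$\bar D=m^{-1/2}D_S^{(f)}\Sigma^{-1/2},\qquad\tilde D=m^{-1/2}\hat D_S^{(f)}\Sigma^{-1/2}.$$
By (B.4), $\|\bar D'\bar D-I\|\to0$. By Lemma 1, $\|\tilde D-\bar D\|=O_p(\sqrt{krL/n})=o_p(1)$. So w.p.a.1 the matrix
$$A'=m^{-1/2}(\tilde D'\bar D)^{-1}\tilde D'$$
exists, and $\|\sqrt mA-\bar D\|=o_p(1)$.

The matrix $A$ depends only on the other half of the sample. Condition on that half, and apply Lemma 4 to the rows $a_i'$ of $A$ and to $g_i=\Sigma^{-1/2}v_{iS}$, with $\tau=Ck$. W.p.a.1, $\|G\|\le2/m$, so $\rho\le Ck/n\to0$. Hence $\det J\xrightarrow{p}1$, and direct substitution in (1) gives
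$$\Sigma^{1/2}(\check\beta_S^f-\beta_{0S})=J^{-1}U=\frac{U+R}{\det J}.\tag{10}$$

For any deterministic unit vector $\delta$, Lemma 4 gives $\delta'R=o_p(n^{-1/2})$. The difference $\delta'U-m^{-1/2}\delta'\bar D'u^{(f)}$ has conditional mean zero and conditional variance $o_p(1/n)$. Also $\delta'U=O_p(n^{-1/2})$. Averaging (10) over $f$ yields
$$\sqrt n\,\delta'\Sigma^{1/2}(\check\beta_S-\beta_{0S})=n^{-1/2}\delta'\Sigma^{-1/2}D_S'u+o_p(1).$$

Taking $\delta$ proportional to $\Sigma^{-1/2}\delta_n$ proves the expansion. Its leading term is $\sum_ic_iu_i/\sigma_u$, where $\sum_ic_i^2=1$ and $\max_ic_i^2\to0$ by (B.4a). The law of $u_i$ is fixed, so Lindeberg's condition holds.

For later use, apply (10) and Lemma 4 to each row of a matrix $B$ that depends only on the other half. This gives
$$\|B\Sigma^{1/2}(\check\beta_S^f-\beta_{0S})\|=O_p(\|B\|_F/\sqrt n).\tag{11}$$
Lemma 1 also gives
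$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|=o_p(1).\tag{12}$$

(ii) The error vector is now $w=\hat D(\check\beta-\beta_0)$. By (11) and (12), $\|w\|_n=O_p(\sqrt{k/n})=O_p(\zeta_n)$, so (7) holds by Cauchy–Schwarz. The proof of Theorem 3.1 therefore applies to the new minimizer $\hat b$. It has the correct signs and $|\hat b_j|\ge\beta_{\min}/2$ on $S$, w.p.a.1.

The first-order condition then gives $\|\hat\Sigma(\hat b_S-\check\beta_S)\|\le2t\pi_n$. By (12), $|\delta_n'(\hat b_S-\check\beta_S)|=O_p(s_nt\pi_n)=o_p(s_n/\sqrt n)$. ∎

### Proof of Theorem 4.1

First let $\Delta=\bar\beta-\beta_0$, with $x=\|\hat D\Delta\|_n$, $y=\|\Delta\|$ and $z=\|\Delta\|_1/\sqrt k$. Optimality and (7) give
$$\tfrac12x^2\le\hat\zeta(x+z)+t_0(2y-z).$$
By (6), $\kappa y\le x+\hat\zeta z$. Since $\hat\zeta=o_p(1)$ and $\hat\zeta=o_p(t_0)$, w.p.a.1 we have $x^2+t_0z\le Ct_0x$. So $x$, $z$ and $y$ are all at most $Ct_0$.

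It follows that, w.p.a.1, the penalty coefficient $t^{1+\nu}|\bar\beta_j|^{-\nu}$ is at least $t$ for $j\notin S$, and at most $t\pi_n/\sqrt k$ for $j\in S$.

Now let $\Delta=\hat\beta-\beta_0$, define $x$ and $y$ accordingly, and put $s=\|\Delta_{S^c}\|_1$. Since $\|\Delta\|_1/\sqrt k\le y+s$, (6) gives $y\le C(x+s)$. Optimality and (7) give
$$\tfrac12x^2+ts\le\hat\zeta(x+y+s)+t\pi_ny\le o_p(t)(x+s).$$
So $x$, $s$ and $y$ are $o_p(t)$, and the signs on $S$ are correct w.p.a.1.

If $\hat\beta_j\ne0$ for some $j\notin S$, the first-order condition requires $|\langle\hat D_j,w-\hat D\Delta\rangle_n|\ge t$. By (7), the left side is at most $C(\hat\zeta+x)=o_p(t)$, uniformly in $j$. So w.p.a.1 there is no such $j$. ∎

### Proof of Theorem 4.2

The proof of Theorem 3.2(i) uses the selector only through $P(\hat S=S)\to1$. For (ii), (7) holds for the new error vector as before, so the second half of the proof of Theorem 4.1 gives sign consistency. The gradient of the penalty on $S$ has norm at most $t\pi_n$, and the conclusion follows as in Theorem 3.2(ii). ∎

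### Proof of Proposition 6.1

Apply (11) with $B=n^{-1/2}X_S^{(3-f)}\Sigma^{-1/2}$, for which $E\|B\|_F^2\le Ck$. The triangle inequality gives $|\hat\sigma_u-\|u\|_n|=O_p(\sqrt{k/n})$. The law of large numbers and (12) finish the proof. ∎

### Proof of Proposition 2.1

I use the matrix deviation inequality (Liaw et al., 2017). Let $G$ have $\ell$ rows and i.i.d. $N(0,1)$ entries, let $g$ be a standard normal vector, and let $\mathcal T$ be a bounded symmetric set. Then, with probability at least $1-2e^{-x}$,
$$\sup_{b\in\mathcal T}\big|\|Gb\|-\sqrt\ell\|b\|\big|\le C\Big(E\sup_{b\in\mathcal T}g'b+\sqrt x\sup_{b\in\mathcal T}\|b\|\Big).$$

Take $x=L$, and let $\mathcal T$ be the image of the unit $\ell_1$ ball under $\Sigma_z^{1/2}$. W.p.a.1, for all $a$,
$$\big|(a'\Sigma_z^{(f)}a)^{1/2}-\|\Sigma_z^{1/2}a\|\big|\le C\sqrt{L/n}\,\|a\|_1 .$$
This gives (A.2). The same argument for $d_i\sim N(0,\alpha'\Sigma_z\alpha)$ gives (B.2) and $\max_j\|D_j\|_n\le C$. Taking $\mathcal T$ to be the unit ball of $\mathbb R^k$ gives (B.4b).

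Gaussian concentration gives $\max_i\|d_{iS}\|^2\le C(k+L)$, and hence (B.4a). It also bounds the $\ell_4$ norm of every column of $Z$ and $D$ by $C(n^{1/4}+\sqrt L)\le Cn^{1/4}$. The last part of (A.3) follows by Cauchy–Schwarz.

By (B.2), the vectors $\theta$ in (B.3) have $\|\theta\|\le2/\kappa$ for large $n$. Taking a $1/2$-net on each support places them in the convex hull of at most $(5p)^k$ fixed vectors of norm at most $4/\kappa$. The map $a\mapsto\|\varphi_M(a)\|_n$ is a multiple of the distance to a cube, so it is convex and $n^{-1/2}$-Lipschitz. At $a=D\theta$, for each of the fixed vectors, its mean is at most $Ce^{-cM^2}$. By concentration and a union bound, the supremum in (B.3) is at most $Ce^{-cM^2}+C\sqrt{kL/n}$ w.p.a.1. Take $M^2=C\log(n/(kL))$. ∎

### Proof of Theorem 5.1

The hypotheses imply $k,r\to\infty$ and $L\le3\log q$. The idea is that known instruments identify every direction of $\beta_{0S}$ except one, and the instruments for that direction cannot be detected.

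*Construction.* For all large $k$ there is a 4-regular graph on $k$ vertices whose non-trivial adjacency eigenvalues are at most $3.5$ in absolute value (Alon, 2021). Let $F$ be its $2k\times k$ signed edge–vertex incidence matrix. Then $F\mathbf1=0$, and each column of $F$ has four non-zero entries. The eigenvalues of $F'F$ on $\mathbf1^\perp$ lie in $[1/2,8]$.

Draw $z_i\sim N(0,I_q)$ and split it into blocks $z_i^1,z_i^2,z_i^3$ of sizes $2k$, $p-k$ and $q_0=q-p-k\ge q/2$. Put
$$s=r-4,\qquad\kappa_0=1/(144A),\qquad\rho^2=\kappa_0/k.$$
Let $a\in\mathbb R^{q_0}$ equal $s^{-1/2}$ on a uniformly random set of $s$ coordinates, and zero elsewhere.

Given $a$ and a sign $\pm$, let $(z_i,\xi_i,\epsilon_i)$ be i.i.d. and jointly normal, with $(\xi_i,\epsilon_i)\sim N(0,I_2)$. The only non-zero cross-covariances are
$$Ez_i^3\xi_i=\rho a,\qquad Ez_i^3\epsilon_i=\pm\rho a .$$
This law exists because $2\rho^2<1$. The researcher observes $z_i$ and
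$$x_{iS}=F'z_i^1+\xi_i\mathbf1,\qquad x_{iS^c}=z_i^2,\qquad Y_i=\mathbf1'x_{iS}+\epsilon_i .$$

Let $\beta_S^\pm=(1\pm1/k)\mathbf1$, with zeros outside $S$. Since $\mathbf1'x_{iS}=k\xi_i$, the structural error is $u_i=\epsilon_i\mp\xi_i\sim N(0,2)$. The 1st stage errors are $v_{ij}=\xi_i-\rho a'z_i^3$ for $j\in S$, and zero otherwise. All these errors are uncorrelated with $z_i$, hence independent of it. So (A.1) holds conditionally on $Z$.

Each $\alpha_j$ has at most $r$ non-zero entries, and
$$\alpha'\alpha=\mathrm{diag}(F'F+\rho^2\mathbf1\mathbf1',\,I_{p-k})$$
has eigenvalues in $[\kappa_0,8]$. By Proposition 2.1, the design assumptions hold with probability tending to one. By symmetry this probability does not depend on $a$.

*Indistinguishability.* I use the second moment method for sparse detection, as in Ingster, Tsybakov and Verzelen (2010). Let $P_\pm$ be the law of $(z_i,\xi_i,\epsilon_i)_{i\le n}$, averaged over $a$, and let $P_0$ be the law with $\rho=0$.

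Given $a$, the only departure from $P_0$ is that $a'z^3$ and $(\xi\pm\epsilon)/\sqrt2$ have correlation $\sqrt2\rho$. By Mehler's formula, with orthonormal Hermite polynomials $h_l$, the likelihood ratio of one observation is
$$\ell_a=\sum_{l\ge0}(\sqrt2\rho)^l\,h_l(a'z^3)\,h_l\big((\xi\pm\epsilon)/\sqrt2\big).$$
For two values $a$ and $\tilde a$, it follows that
$$E_0\ell_a\ell_{\tilde a}=(1-2\rho^2a'\tilde a)^{-1}\le\exp(4\rho^2a'\tilde a).$$

For independent $a$ and $\tilde a$, the overlap $s\,a'\tilde a$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $s$ and $s/q_0$ (Hoeffding, 1963, Theorem 4). For large $n$ we have $s\ge r/2$, so $4n\rho^2/s\le8A\kappa_0L\le\frac16\log q$. Using $s^2\le q^{2/3}$,
$$1+\chi^2(P_\pm\,\|\,P_0)\le\Big(1+\frac s{q_0}q^{1/6}\Big)^s\le\exp(2q^{-1/6})\to1 .$$
Hence the total variation distance between $P_+$ and $P_-$ tends to zero.

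*Conclusion.* The data are the same function of $(z_i,\xi_i,\epsilon_i)$ under both signs, while $\delta_n'(\beta_S^+-\beta_S^-)=2k^{-1/2}$. So any estimator errs by at least $k^{-1/2}$ with probability at least $1/2-o(1)$, on average over the sign, $a$ and $Z$. Discarding the designs that violate the assumptions changes this average by $o(1)$. For each $n$, some remaining choice of sign, $a$ and $Z$ therefore has error probability at least $1/2-o(1)$. These choices form the required sequence of fixed-design models. ∎
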